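\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inapp}[1]{\par\noindent\emph{Proof:} Given in Appendix~\ref{#1}.\par\medskip}

\begin{document}

\title{Christoffel Cycles in Optimal Spectrum Access with One Positively Correlated Channel and a Dedicated Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user (SU) that pays for sensing and for delay can escape a busy licensed channel by falling back on a dedicated link. In the model of Habachi, Hayel and El-Azouzi, it must sense before every fallback. We remove this obligation and ask how sensings and fallbacks should be interleaved while the channel keeps being found busy. We consider one two-state Markov channel with nonnegative correlation, the average cost criterion, and any nonnegative, nondecreasing and unbounded holding cost. We assume that the licensed channel is worth using.

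Under an optimal policy with an explicit tie-breaking rule, the two activities lock into a cycle of $m$ sensings and $n$ fallbacks. The integers $m$ and $n$ are coprime, exactly one slot of the cycle contains both a sensing and a fallback, and the first $j$ packets see exactly $\lfloor jm/n\rfloor$ sensings. This is the Christoffel pattern of slope $m/n$. Every positive rational slope occurs on an open set of parameters, already for a logarithmic delay penalty. When the parameters vary continuously, the slope changes only through chains of Farey neighbours. An exact example shows that the cycle structure can fail under negative correlation.
\end{abstract}

\section{Introduction}

Licensed bands are often left idle by their primary users (PUs), and a cognitive radio lets a secondary user (SU) transmit in these gaps. Looking for a gap consumes energy, and waiting for one delays the traffic. A terminal that also has a dedicated link, such as a cellular connection, can limit the delay by paying a higher price per packet.

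Habachi, Hayel and El-Azouzi \cite{HHE} model this tradeoff as a partially observable Markov decision process (POMDP), whose state consists of a belief on the channel and the delay of the current packet. They study threshold policies for it. The dedicated link is described there as available at all times, but the only action that uses it begins by sensing the licensed channel. During a long PU transmission, the SU therefore pays for at least one sensing per packet.

In this paper the SU may also use the dedicated link without sensing. It then runs two clocks. A sensing resets the age of its information, and a fallback on the dedicated link resets the delay of its packet. The clocks interact, because a successful sensing also delivers the packet. We ask in which order the two events should occur, and whether the sense-then-fallback action of \cite{HHE} is still used once it is no longer imposed.

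Earlier work mostly describes the optimal action in a given state. The POMDP approach to opportunistic spectrum access goes back to \cite{ZTSC}, and \cite{CZS} obtains thresholds under an energy constraint. In \cite{YBS}, the authors prove that a belief threshold minimizes the age of information plus an energy cost over a hidden Gilbert--Elliott channel, with no backup link. The authors of \cite{PBSS} add a slow reliable channel and compute optimal thresholds. In their model the previous channel state is always known, so there is no information clock. Remote estimation over hybrid channels is considered in \cite{DSB}. Transmission on an unprobed backup channel appears in \cite{GMS}, where probing takes place within a slot. To our knowledge, the order of sensings and fallbacks along an optimal trajectory has not been determined in these or related models.

Evenly spread binary sequences are known to be optimal in other problems. Examples are admission and routing in queues \cite{Hajek,AGH}, ground states of the Frenkel--Kontorova chain \cite{AL}, and costly observation of a scalar Gaussian process \cite{DS}. Periodic service of two objects is solved in \cite{AB}. The closest of these works in method is that of Dance and Silander \cite{DS}, who obtain Christoffel words from threshold policies acting on a scalar variance. The link between order-preserving circle maps, balanced words and Farey fractions is classical \cite{MH,GLT,Lothaire}, and we claim no credit for it. Our state is two-dimensional, and the times of both events are free. Our task is to find a circle map inside the optimal policy and to determine which orbit it selects.

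We work with one nonnegatively correlated channel that is worth using, the average cost criterion, and a nonnegative, nondecreasing and unbounded holding cost. Our contributions are as follows.
\begin{itemize}
\item We exhibit an optimal policy under which sensings and fallbacks form a balanced word for as long as the channel is found busy (Theorem~\ref{th:balance}).
\item We show that under this policy the two clocks always lock. The schedule enters a unique cycle, which contains the sense-then-fallback action exactly once. The order of its events is given by a closed formula in two coprime integers (Theorem~\ref{th:lock}).
\item We prove that every pair of coprime positive integers occurs on an open set of parameters (Theorem~\ref{th:all}). So the list of possible cycle patterns is exact, and it is not limited to a whole number of sensings per packet or of packets per sensing.
\item We show that changes of pattern follow the Farey graph (Theorem~\ref{th:farey}).
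\end{itemize}
We also show that balance and coprimality can both fail when the correlation is negative (Proposition~\ref{pr:neg}).

\begin{table}[h]
\caption{Main notation}
\centering
\begin{tabular}{|l|l|}\hline
$\alpha$, $\beta$ & probability of an idle slot after an idle slot, after a busy slot\\\hline
$\lambda$, $\Omega$ & belief that the channel is idle, and its update without sensing\\\hline
$a$, $l$ & slots since the last busy observation, delay of the packet\\\hline
$c$, $D$, $\varphi(l)$ & sensing cost, extra price of the dedicated link, holding cost\\\hline
$g$, $h$ & minimal average cost, relative value function\\\hline
$g_D$ & minimal average cost with the dedicated link alone\\\hline
$m$, $n$ & numbers of sensings and of fallbacks in a cycle\\\hline
\end{tabular}
\end{table}

Section~\ref{s:model} gives the model and Section~\ref{s:pomdp} its optimality equation. Section~\ref{s:cycle} derives the optimal cycle, and Section~\ref{s:param} studies its dependence on the parameters. Section~\ref{s:num} works out two examples, and Section~\ref{s:conc} concludes. The proofs are collected in the Appendix.

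\section{Network model}\label{s:model}

We use the single-channel model of \cite{HHE}. The licensed channel is a Markov chain. It is idle with probability $\alpha$ after an idle slot and with probability $\beta$ after a busy slot. Except in Proposition~\ref{pr:neg}, we assume $0<\beta\le\alpha<1$. We write
\[
\rho=\alpha-\beta,\qquad \Omega\lambda=\beta+\rho\lambda,\qquad \pi_0=\frac{\beta}{1-\rho}.
\]

The SU always holds one packet. Its delay $l$ equals $1$ in its first slot and grows by one in each later slot. Sensing costs $c>0$ and reveals the current state of the channel. A delivered packet earns $\Phi$. It is charged $P_p$ on the licensed channel and $P_{3G}>P_p$ on the dedicated link. A packet of delay $l$ that is kept for another slot incurs a penalty $f(l)$.\footnote{This is the convention of the action-value functions in \cite{HHE}. Charging the penalty in the departure slot too amounts to replacing $\Phi$ by $\Phi-f(1)$ and $f(l)$ by $f(l+1)$.} The SU maximizes its long-run average reward.

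\section{POMDP framework}\label{s:pomdp}

\subsubsection{State and actions}
The state is $(\lambda,l)$, where $\lambda$ is the conditional probability that the channel is idle. There are four actions:
\begin{itemize}
\item $0$: keep the packet without sensing;
\item $1$: sense, transmit if the channel is idle, and keep the packet if it is busy;
\item $2$: sense, transmit if the channel is idle, and use the dedicated link if it is busy;
\item $3$: use the dedicated link without sensing.
\end{itemize}
Action $3$ is our only addition to the model of \cite{HHE}. The next belief is $\alpha$ after an idle observation, $\beta$ after a busy one, and $\Omega\lambda$ without sensing.

We split the actions into three \emph{moves}: wait, sense and fall back. After a busy observation, the SU is in the state $(0,l)$ within the same slot, and it then waits or falls back.

\subsubsection{Costs}
Put $D=P_{3G}-P_p$ and $\varphi(l)=\Phi-P_p+f(l)$. The reward of a slot is $\Phi-P_p$ minus the cost
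\[
c\,\mathbf 1\{\text{sense}\}+\varphi(l)\,\mathbf 1\{\text{wait}\}+D\,\mathbf 1\{\text{fall back}\}.
\]
We therefore minimize the average cost. Throughout, $\varphi$ is nonnegative and nondecreasing. This covers the penalty $f(l)=\gamma\log l$ of \cite{HHE} with $\Phi\ge P_p$, as well as the age cost $\varphi(l)=l$.

\subsubsection{Optimality equation}
For a function $h$, define
\begin{align*}
Q_0(\lambda,l)&=\varphi(l)+h(\Omega\lambda,l+1), & Q_3(\lambda)&=D+h(\Omega\lambda,1),\\
M(\lambda,l)&=\min\{Q_0(\lambda,l),Q_3(\lambda)\}, & Q_s(\lambda,l)&=c+(1-\lambda)M(0,l).
\end{align*}
The average cost optimality equation, normalized at the state that follows an idle observation, is
\begin{equation}\label{eq:acoe}
g+h(\lambda,l)=\min\{Q_0(\lambda,l),\,Q_s(\lambda,l),\,Q_3(\lambda)\},\qquad h(\alpha,1)=0.
\end{equation}
The three terms correspond to waiting, sensing and falling back. A move is \emph{optimal} if its term attains the minimum. Sensing is never optimal at $\lambda=0$, because $c>0$.

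\begin{lemma}\label{le:exist}
Let $\Lambda=D/(1-\rho)$. Equation \eqref{eq:acoe} has a solution with $0\le g\le D$ and $0\le g+h\le\Lambda$, in which $h$ is nondecreasing in $l$, and concave, nonincreasing and $\Lambda$-Lipschitz in $\lambda\in[0,1]$. For any solution with $h$ bounded, $g$ is the minimal average cost, and every policy that makes only optimal moves attains it.
\end{lemma}
\inapp{ap:exist}

An SU that ignores the licensed channel can achieve
\[
g_D=\inf_{L\ge1}\frac1L\Big(D+\sum_{l=1}^{L-1}\varphi(l)\Big).
\]
We say that the licensed channel is \emph{worth using} if $g<g_D$. Otherwise the SU never needs to sense, and our question does not arise.

Until its next idle observation, a deterministic policy follows a fixed infinite sequence of moves, which we call a \emph{timetable}. Number the current slot $1$, let $\tau$ be the slot of that observation, and put
\[
J=\E\sum_{t=1}^{\tau}(\text{cost of slot }t-g).
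\]
We write $z=(\alpha,\beta,c,D,\varphi)$ for the parameters. Convergence of $\varphi$ is understood pointwise.

\begin{lemma}\label{le:basic}
Let $(g,h)$ solve \eqref{eq:acoe} at $z$, with $h$ bounded and $g<g_D$.
\begin{enumerate}
\item We have $c<D$. Optimal moves never produce more than $K=(D+\sup h-\inf h)/(g_D-g)$ consecutive slots without sensing.
\item Let $\lambda<1$. Every timetable from $(\lambda,l)$ with bounded gaps between sensings satisfies $J\ge h(\lambda,l)$. Equality holds if and only if all its moves are optimal.
\item The bounded solution is unique. If $z_i\to z$, the solutions of Lemma~\ref{le:exist} at $z_i$ converge to it, uniformly in $\lambda$ for each $l$.
\end{enumerate}
\end{lemma}
\inapp{ap:basic}

\subsubsection{The policy $\mu^*$}
We call $z$ \emph{admissible} if, in addition to the assumptions above, $\varphi$ is unbounded and $g<g_D$. Let $\bar l$ be the least $l$ with $\varphi(l)>D$. Waiting is not optimal at any $l\ge\bar l$, since $Q_0-Q_3\ge\varphi(l)-D$.

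The policy $\mu^*$ senses whenever sensing is optimal. Otherwise it falls back whenever that is optimal, and otherwise it waits. It is average optimal by Lemma~\ref{le:exist}.

\begin{remark}
Without action $3$, the minimal average cost is at most $(1+c/D)g$: replace action $3$ by action $2$ and discard the observation. This factor cannot be improved. If $\varphi(1)\ge c+D$, every busy slot costs at least $c+D$ under actions $0$, $1$ and $2$. The average cost is then at least $(1-\pi_0)(c+D)$, while $g\le D$ and $\pi_0$ may be arbitrarily small.
\end{remark}

\section{Optimal cycle for a single channel}\label{s:cycle}

In this section $z$ is admissible. The analysis starts from two monotonicity properties, one for each clock.

\begin{proposition}\label{pr:mono}
If $\mu^*$ falls back at $(\lambda,l)$, then it falls back at $(\lambda,l')$ for all $l'\ge l$. If $\lambda\le\pi_0$ and $\mu^*$ senses at $(\lambda,l)$, then it senses at $(\lambda',l)$ for all $\lambda'\ge\lambda$.
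\end{proposition}
\inapp{ap:mono}

An \emph{outage} starts just after a busy observation and ends at the next idle observation. It executes a finite prefix of its timetable. If the last sensing took place $a$ slots ago, the belief is $\lambda_a=\Omega^a0$, which is nondecreasing in $a$ and at most $\pi_0$. We represent the state by the point $(a,l)$. The moves act as follows:
\[
\text{wait: }(a,l)\to(a+1,l+1),\qquad \text{sense: }(a,l)\to(0,l),\qquad \text{fall back: }(a,l)\to(a,0).
\]
The point $(a,0)$ marks the end of a slot with a fallback. It leads to $(a+1,1)$ with no decision and no cost. We call sensings $\mathsf S$ and fallbacks $\mathsf F$ the \emph{events}.

Between events, the state travels along a \emph{diagonal} $u=l-a$. Each event sends it to the foot of a diagonal, which is $(0,u)$ if $u\ge1$ and $(-u,0)$ if $u\le0$. The diagonal $0$ is entered precisely when action $2$ finds the channel busy.

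A \emph{rule} assigns to each diagonal $u\in\Z$ an exit point $(a,l)$ on it, with $l\ge1$, and an event at that point. The rule is \emph{optimal} if these events, and all the waits between the feet and the exits, are optimal moves. Adding a counter $k$ of fallbacks, we encode a rule by the map
\[
T(k,u)=\begin{cases}(k,l)&\text{if $u$ exits by sensing at $(a,l)$},\\ (k+1,-a)&\text{if $u$ exits by falling back at $(a,l)$.}\end{cases}
\]
It commutes with $\sigma(k,u)=(k+1,u)$. We order $\Z^2$ lexicographically and call the rule \emph{ordered} if $T$ is nondecreasing. Such a $T$ is a discrete version of the lift of an order-preserving circle map. Since
\begin{equation}\label{eq:fiber}
(k,1)\le T(k,u)\le(k+1,0),
\end{equation}
a rule is ordered as soon as $T(0,u)$ is nondecreasing in $u$.

\begin{theorem}[Balance]\label{th:balance}
For admissible parameters, $\mu^*$ induces an ordered optimal rule. Every ordered optimal rule has the following properties.
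\begin{enumerate}
\item In any two blocks of consecutive events of the same length, taken from the same outage or from different ones, the numbers of fallbacks differ by at most one.
\item The sequence of diagonals is eventually periodic from every start. There are coprime integers $m,n\ge1$ such that every cycle of diagonals consists of $m$ sensings and $n$ fallbacks.
\end{enumerate}
\end{theorem}
\inapp{ap:balance}

We call $m/n$ the \emph{slope} of the rule. Theorem~\ref{th:balance} still allows several cycles, and cycles in which sensing and fallback never meet. The next result excludes both for $\mu^*$.

\begin{theorem}[Locking]\label{th:lock}
For admissible parameters, every outage timetable of $\mu^*$ contains action $2$. From the end of that slot on, it repeats a single cycle, which is the same for all outages. The cycle has $m$ sensings and $n$ fallbacks, with $\gcd(m,n)=1$, and it uses action $2$ in its last slot only. For $j=1,\dots,n$, the number of sensings made while the SU holds the $j$th packet of the cycle is
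\begin{equation}\label{eq:chr}
\Big\lfloor \frac{jm}{n}\Big\rfloor-\Big\lfloor\frac{(j-1)m}{n}\Big\rfloor .
\end{equation}
\end{theorem}
\inapp{ap:lock}

The sequence \eqref{eq:chr} is the lower mechanical, or Christoffel, sequence of slope $m/n$ \cite{Lothaire}. The events thus occur in the same order as the ticks of two perfect clocks started together. Their times need not be equally spaced, as Section~\ref{s:num} shows. The action set of \cite{HHE} allows only $n=1$.

The reason for locking is simple. If no fallback shares a slot with a sensing, all fallbacks can be advanced by one slot, starting with the packet that waits longest. That packet saves its most expensive slot. The only packet that waits longer than before is the one that ends the outage, and its extra slot is no more expensive.

\section{Dependence on the parameters}\label{s:param}

Theorem~\ref{th:lock} has a converse.

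\begin{theorem}[Every slope occurs]\label{th:all}
Let $f_0$ be nonnegative, strictly increasing and unbounded, for instance $f_0(l)=\log l$. Let $m,n\ge1$ be coprime. There is a nonempty open set of values of $(\alpha,\beta,c,\Phi,P_p,P_{3G},\gamma)$, with $\Phi>P_p+c$, on which the model with $f=\gamma f_0$ is admissible and $\mu^*$ has slope $m/n$. On this set the optimal move is unique at every point of the cycle.
\end{theorem}
\inapp{ap:all}

We next describe how one slope gives way to another. Let $R(z)$ be the set of slopes of the ordered optimal rules at $z$. It contains the slope of $\mu^*$. Two reduced fractions $m/n$ and $m'/n'$ are \emph{Farey neighbours} if $|mn'-m'n|=1$.

\begin{theorem}[Farey transitions]\label{th:farey}
Let $z$ be admissible.
\begin{enumerate}
\item The set $R(z)$ is finite, and any two consecutive elements of it are Farey neighbours.
\item We have $R(z')\subseteq R(z)$ for all admissible $z'$ near $z$.
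\item Along a continuous path $z(t)$, $t\in[0,1]$, of admissible parameters, any two elements of $\bigcup_tR(z(t))$ are joined by a chain of Farey neighbours within this union.
\end{enumerate}
\end{theorem}
\inapp{ap:farey}

For example, the slope of $\mu^*$ can jump from $1/2$ to $3/4$ only at a point where a cycle of slope $2/3$ is optimal too.

\section{Numerical illustrations}\label{s:num}

Both examples are exact and can be checked by substitution.

\subsection{Impact of the price of the dedicated link}

Take $\varphi(l)=1+\gamma l$ and $D=1+\gamma d$, with $0\le d\le5$. Choose $\alpha$ and $c$ as in Step 1 of Appendix~\ref{ap:all}, with sensing period $4$ and $\beta=32/85$, so that $\lambda_4=1/2$. By Step 2 there, for small $\gamma>0$ the SU senses exactly every four slots of an outage. Only the part of the cost that is proportional to $\gamma$ remains to be minimized.

In units of $\gamma$, let $X_a$ be this cost when the SU falls back $a$ slots after a sensing. Let $Y_l$ be this cost just after a busy observation at delay $l$. Then
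\begin{align*}
X_0&=d+\min\{X_1,\,1+X_2,\,3+X_3,\,6+Y_4/2\}, & X_2&=d+\min\{X_3,\,1+Y_2/2\},\\
X_1&=d+\min\{X_2,\,1+X_3,\,3+Y_3/2\}, & X_3&=d+Y_1/2,
\end{align*}
and $Y_l=\min\{X_0,\ l+X_1,\ 2l+1+X_2,\ 3l+3+X_3,\ 4l+6+Y_{l+4}/2\}$, with $Y_l=X_0$ for $l>d$. The solution is affine in $d$ between the following values:
\[
\begin{array}{c|cccccc}
d&0&1&2&3&4.5&5\\\hline
X_0&0&8&12&16&21&22\\
X_1&0&7&11&14&18&19\\
X_2&0&6&9&12&15.5&16.5\\
X_3&0&5&8&10.5&13.75&14.75
\end{array}
\]
Table~\ref{tb:cycles} lists the resulting cycles. The slopes $1/4$ and $1/2$ are not Farey neighbours, and $1/3$ is optimal at the point where they meet, as Theorem~\ref{th:farey} requires. In the cycle of slope $2/3$, the packets have unequal delays.

\begin{table}[h]
\caption{Optimal cycles as the dedicated link becomes more expensive}\label{tb:cycles}
\centering
\begin{tabular}{|c|c|c|c|}\hline
price & packet delays & sensings per packet & slope\\\hline
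$0\le d\le1$ & $1,1,1,1$ & $0,0,0,1$ & $1/4$\\\hline
$d=1$ & $1,1,2$ & $0,0,1$ & $1/3$\\\hline
$1\le d\le3$ & $2,2$ & $0,1$ & $1/2$\\\hline
$3\le d\le4.5$ & $2,3,3$ & $0,1,1$ & $2/3$\\\hline
$4.5\le d\le5$ & $4$ & $1$ & $1/1$\\\hline
\end{tabular}
\end{table}

\subsection{Negatively correlated channel}

\begin{proposition}\label{pr:neg}
Let $\alpha=1/3$, $\beta=2/3$, $c=82$, $D=156$, $\varphi(1)=0$, $\varphi(2)=101$ and $\varphi(l)=100l$ for $l\ge3$. Then $g=77<g_D=78$. After action $2$ has found the channel busy, the optimal moves are unique throughout the outage, and they repeat the events $\mathsf{FSSF}$.
\end{proposition}
\inapp{ap:neg}

This word contains both $\mathsf{SS}$ and $\mathsf{FF}$, so it is not balanced. Its cycle has $m=n=2$. The hypothesis $\alpha\ge\beta$ therefore cannot be dropped from Theorems~\ref{th:balance} and~\ref{th:lock}.

\section{Conclusion and perspectives}\label{s:conc}

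For one nonnegatively correlated channel and admissible costs, we have determined the order in which an optimal SU senses and falls back. The sense-then-fallback action of \cite{HHE} survives when it is no longer imposed, and it occurs once per cycle. The cycles follow the Christoffel patterns, and all of these patterns occur.

We have not given a formula for the slope in terms of the parameters, and we do not know whether the slope is monotone in $c$ or in $D$. The case of several channels is also open. The shift that proves locking is a pathwise comparison and does not depend on the channel model. The proof of balance, however, needs a single information clock.

\appendix

\subsection{Proof of Lemma~\ref{le:exist}}\label{ap:exist}

We use the vanishing discount method. For $\delta\in(0,1)$, put $V_0=0$ and
\begin{align*}
M_k(\lambda,l)&=\min\{\varphi(l)+\delta V_k(\Omega\lambda,l+1),\ D+\delta V_k(\Omega\lambda,1)\},\\
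V_{k+1}(\lambda,l)&=\min\{M_k(\lambda,l),\ c+\lambda\delta V_k(\alpha,1)+(1-\lambda)M_k(0,l)\}.
\end{align*}
Suppose that $V_k$ has the monotonicity, concavity and Lipschitz properties claimed for $h$. Then so does $M_k$. Since $\beta\le\Omega\lambda\le\alpha$ and $D+\rho\Lambda=\Lambda$, we have
\[
\delta V_k(\alpha,1)\le M_k(\lambda,l)\le D+\delta V_k(\beta,1)\le\delta V_k(\alpha,1)+\Lambda .
\]
The sensing term is thus affine in $\lambda$ with slope in $[-\Lambda,0]$. It is also nondecreasing in $l$. Hence $V_{k+1}$ has the same properties, and $0\le V_{k+1}-\delta V_k(\alpha,1)\le\Lambda$.

The $V_k$ increase to a fixed point $V\le D/(1-\delta)$. Put $g_\delta=(1-\delta)V(\alpha,1)$ and $h_\delta=V-V(\alpha,1)$. This pair has all the stated bounds and properties. It solves \eqref{eq:acoe} with $\delta h_\delta$ in place of $h$ in $Q_0$ and $Q_3$. The Arzel\`a--Ascoli theorem and a diagonal extraction over $l$ give a limit as $\delta\to1$, and this limit solves \eqref{eq:acoe}.

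Now take any solution with $h$ bounded. Under any action, the expected cost of the slot plus the expected value of $h$ at the next state is at least $g+h(\lambda,l)$. Equality holds for optimal moves. Summing over the slots and dividing by their number proves the last assertion.

\subsection{Proof of Lemma~\ref{le:basic}}\label{ap:basic}

1) Consider $x$ consecutive slots in which every departure costs at least $D$. A packet that spends $y$ of these slots in the system costs at least $yg_D$ if it leaves, and at least $yg_D-D$ if it does not. Here we use that $\varphi$ is nonnegative and nondecreasing. The $x$ slots therefore cost at least $xg_D-D$.

If $c\ge D$, this bound applies to every policy and gives $g\ge g_D$, which is excluded. The bound also applies to $x$ slots of optimal moves without sensing. By \eqref{eq:acoe}, these cost at most $xg+\sup h-\inf h$. Hence $x\le K$.

2) After the first slot, the belief at the start of each slot lies between $\beta$ and $\alpha$. So $\tau$ has a geometric tail, and every move of the timetable is reached with positive probability. Call the excess of a move its term in \eqref{eq:acoe} minus the minimum. Summing \eqref{eq:acoe} up to $\tau$, and using $h(\alpha,1)=0$, shows that $J-h(\lambda,l)$ is the expected sum of the excesses of the moves made. The claim follows.

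3) The number $g$ is unique by Lemma~\ref{le:exist}. By 1) and 2), for $\lambda<1$ the value $h(\lambda,l)$ is the minimum of $J$ over timetables with bounded gaps, so it is unique. Equation \eqref{eq:acoe} then determines $h(1,l)$. For large $i$, the solutions at $z_i$ are uniformly bounded and uniformly Lipschitz. Each of their subsequential limits is a bounded solution at $z$, and so equals $(g,h)$.

We record two consequences. First, a move that is optimal at a point $(a,l)$ for infinitely many $z_i$ is optimal there for $z$. Second, near an admissible $z$ the inequality $\varphi(\bar l)>D$ persists, so the infimum defining $g_D$ can be restricted to $L\le\bar l$. Thus $g_D$ is continuous at $z$, the inequality $g<g_D$ persists, and $K$ is bounded near $z$.

\subsection{Proof of Proposition~\ref{pr:mono}}\label{ap:mono}

The policy falls back when $Q_3<Q_s$ and $Q_3\le Q_0$. The function $Q_3$ does not depend on $l$, whereas $Q_s$ and $Q_0$ are nondecreasing in $l$. This proves the first assertion.

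For the second, note that $M(1,l)=\min\{\varphi(l)+h(\alpha,l+1),D\}$ is nondecreasing in $l$ and equals $D>c$ for large $l$. Let $l_1$ be the least $l$ with $M(1,l)\ge c$. For $l\ge l_1$, the function $M(\cdot,l)-Q_s(\cdot,l)$ is concave, and it is nonnegative at $\lambda=1$. The set on which it is nonnegative is then an interval containing $1$, as required. This is the standard convexity argument \cite{Ross}.

It remains to show that sensing is not optimal when $l<l_1$ and $\lambda\le\pi_0$. We may assume $l_1\ge2$.

\emph{Step 1: for $l<l_1$, waiting is optimal at $\lambda=1$ and at $\lambda=0$.} At $\lambda=1$, this follows from $M(1,l)<c<D$. In particular,
\[
c>\varphi(l_1-1)+h(\alpha,l_1)\ge\varphi(l_1-1)+h(1,l_1)=\varphi(l_1-1)+c-g .
\]
So $\varphi(l)<g$ for all $l<l_1$. Since $\Omega\beta\ge\beta$, we obtain
\[
Q_0(0,l)<g+h(\beta,l+1)\le Q_3(\beta)\le Q_3(0),
\]
which settles the case $\lambda=0$.

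\emph{Step 2: a bound on the value of information.} Let $\hat h(\lambda,l)=\lambda h(1,l)+(1-\lambda)h(0,l)$. By concavity, $\hat h\le h$. We prove by downward induction on $l\le l_1$ that
\begin{equation}\label{eq:voi}
h(\lambda,l)\le\hat h(\lambda,l)+(1-\lambda)c\qquad(0\le\lambda\le\pi_0).
\end{equation}
An inequality of this type is used in \cite[Lemma 1(c)]{YBS}, for a model without a dedicated link. Since $M(0,l)=g+h(0,l)$, we have
\begin{equation}\label{eq:qs}
Q_s(\lambda,l)=g+\hat h(\lambda,l)+(1-\lambda)c+\lambda\,[c-g-h(1,l)].
\end{equation}
The bracket vanishes at $l=l_1$, which gives \eqref{eq:voi} there.

Let $l<l_1$. Step 1 gives
\[
g+\hat h(\lambda,l)=\varphi(l)+\lambda h(\alpha,l+1)+(1-\lambda)h(\beta,l+1)\ge\varphi(l)+\hat h(\Omega\lambda,l+1).
\]
For $\lambda\le\pi_0$ we have $\lambda\le\Omega\lambda\le\pi_0$. The induction hypothesis therefore yields
\begin{equation}\label{eq:q0}
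Q_0(\lambda,l)\le\varphi(l)+\hat h(\Omega\lambda,l+1)+(1-\Omega\lambda)c\le g+\hat h(\lambda,l)+(1-\lambda)c .
\end{equation}
This proves \eqref{eq:voi} at $l$.

For $l<l_1$, the bracket in \eqref{eq:qs} is positive. So \eqref{eq:q0} gives $Q_0<Q_s$ for $0<\lambda\le\pi_0$. Sensing is not optimal at $\lambda=0$ either, and the proof is complete.

\subsection{Proof of Theorem~\ref{th:balance}}\label{ap:balance}

Let $\mathcal S$ and $\mathcal F$ be the disjoint sets of points $(a,l)$ at which $\mu^*$ senses and falls back. By Proposition~\ref{pr:mono}, $\mathcal S$ is closed under increasing $a$, and $\mathcal F$ is closed under increasing $l$. Each diagonal exits at its first point in $\mathcal S\cup\mathcal F$. This point exists because $\mu^*$ does not wait at $l\ge\bar l$.

Let $u<u'$ have exits $(a,l)$ and $(a',l')$.
\begin{itemize}
\item If $(a,l)\in\mathcal F$, then the point $(a,a+u')$ of the diagonal $u'$ is in $\mathcal F$. Hence $a'\le a$.
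\item If $(a',l')\in\mathcal S$, then the point $(l'-u,l')$ of the diagonal $u$ is in $\mathcal S$. Hence $l\le l'$.
\end{itemize}
These facts give $T(0,u)\le T(0,u')$ when the two events are of the same kind. The inequality is clear when $u$ senses and $u'$ falls back. In the remaining case both facts apply, and $(a,l')$ belongs to $\mathcal F\cap\mathcal S$, which is impossible. So the rule of $\mu^*$ is ordered.

Now consider any ordered optimal rule.

1) Let $x=(0,u)$ and $y=(0,u')$ be arbitrary. Then $x\le\sigma y$, so $T^ix\le\sigma T^iy$ for all $i$. The first coordinate of $T^ix$ counts the fallbacks among the next $i$ events. It thus exceeds the count for $y$ by at most one. Exchanging $x$ and $y$ gives the claim.

2) Both kinds of event recur, by Lemma~\ref{le:basic} and the definition of $\bar l$. Once both have occurred, the diagonal stays in $[-K,\bar l]$. The sequence of diagonals is therefore eventually periodic.

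Take a cycle $C$ of $\nu$ distinct diagonals, with $m\ge1$ sensings and $n=\nu-m\ge1$ fallbacks. List $\Z\times C$ in increasing order as $(x_i)_{i\in\Z}$. The map $T$ is an increasing bijection of this set, so it shifts the indices by a constant. Since $\sigma$ shifts them by $\nu$, and $T^\nu=\sigma^n$ on this set, we get
\begin{equation}\label{eq:shift}
Tx_i=x_{i+n},\qquad \sigma x_i=x_{i+\nu}.
\end{equation}
The cycle visits all residues modulo $\nu$, so $\gcd(m,n)=\gcd(\nu,n)=1$. By 1), the frequency $n/\nu$ of fallbacks is the same for all cycles. Hence so is the pair $(m,n)$.

\subsection{Proof of Theorem~\ref{th:lock}}\label{ap:lock}

Suppose that a cycle of $\mu^*$ avoids the diagonal $0$. Then none of its slots contains both a sensing and a fallback. Let $L$ be the largest delay at which a packet falls back on this cycle. After each sensing the packet is kept, and it falls back in a later slot. So every sensing occurs at a delay of at most $L-1$. As the cycle contains a sensing, $L\ge2$.

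Take a packet that falls back at delay $L$, and let $x$ be the point $(a,L-1)$ at which it waits for the last time. Let $A$ be the timetable of $\mu^*$ from $x$. Its fallbacks are in slots $2=t_1<t_2<\cdots$, and its sensings are in other slots, all later than slot $2$. Define a timetable $A'$ with the same sensing slots and with fallbacks in slots $t_1-1,t_2-1,\dots$. If a slot now contains both events, the sensing comes first.

Run $A$ and $A'$ on the same channel path. They have the same $\tau$ and pay for the same sensings. Because $\tau$ is not one of the $t_i$, we have $t_i-1<\tau$ if and only if $t_i<\tau$. So they also execute the same number of fallbacks, and this number is at least one. The holding costs compare as follows.
\begin{itemize}
\item The first packet saves $\varphi(L-1)$ under $A'$.
\item Each later packet that falls back has the same delay under both timetables.
\item The packet delivered in slot $\tau$ has some delay $l\le L-1$ under $A$, and delay $l+1$ under $A'$. It pays an extra $\varphi(l)\le\varphi(L-1)$.
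\end{itemize}
Thus $J(A')\le J(A)$. By Lemma~\ref{le:basic}, all moves of $A'$ are optimal. In particular, falling back is optimal at $x$. This contradicts the definition of $\mu^*$, which waits at $x$.

Every cycle therefore contains the diagonal $0$. So there is only one cycle, and every outage timetable reaches it. It enters the diagonal $0$ once per period, which means that it uses action $2$ once per period.

It remains to prove \eqref{eq:chr}. The $n$ diagonals of the cycle that are entered by a fallback are nonpositive, and the other $m$ are positive. Choose the numbering in \eqref{eq:shift} so that $x_0,\dots,x_{\nu-1}$ have first coordinate $0$. Then $(0,0)=x_{n-1}$, and after $i$ events the index is $(i+1)n-1$. The $j$th fallback is the first event for which this index is at least $j\nu$. It is therefore event number
\[
\lfloor j\nu/n\rfloor=j+\lfloor jm/n\rfloor .
\]
So exactly $\lfloor jm/n\rfloor$ sensings precede it.

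\subsection{Proof of Theorem~\ref{th:all}}\label{ap:all}

Put $F_0(L)=\sum_{l<L}f_0(l)$. Choose $\kappa<f_0(m)$, with $\kappa>f_0(m-1)$ if $m\ge2$. Define
\[
d=\kappa m-F_0(m),\qquad \psi(L)=F_0(L)-\kappa L,\qquad e(L)=d+\psi(L).
\]
Then $e(m)=0$ and $e(L+1)-e(L)=f_0(L)-\kappa$. So there is $e_0>0$ with $e(L)\ge e_0$ for all $L\ne m$.

Take $\Phi-P_p=1$ and $D=1+\gamma d$, so that $\varphi=1+\gamma f_0$. Fix $L_0\ge m$ with $f_0(L_0)>d$. For $\gamma>0$, no packet waits at delay $L_0$ under optimal moves. Let $B$ bound $|e|$ and $|\psi|$ on $\{1,\dots,L_0\}$. We choose $\beta$ first, as specified in Step 3, and then $\gamma$.

\emph{Step 1: sensing period $n$ at $\gamma=0$.} Let $0<\beta<3/4$ and $\alpha=\beta+1/4$. Put $p=\lambda_n$ and $b=2\beta4^{-n}$. The increment $\lambda_{a+1}-\lambda_a=\beta4^{-a}$ is larger than $b$ for $a<n$ and smaller than $b$ for $a\ge n$. In particular $p>nb$. Set
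\[
W=\frac1{b+(p-nb)+(1-\alpha)},\qquad c=(p-nb)W\in(0,1),\qquad g=1-bW=c+(1-\alpha)W,
\]
and define $h$, independently of $l$, by
\begin{equation}\label{eq:zero}
g+h(\lambda,l)=\min_{t\in\{0,1,\dots\}}\{tbW+c+(1-\Omega^t\lambda)W\}.
\end{equation}
At $\lambda=\lambda_a$ with $a\le n$, the unique minimizer is $t=n-a$. At $\lambda=0$ the minimum equals $W$. At $\lambda=\alpha$ the minimizer is $t=0$, because $\Omega^t\alpha\le\alpha$. Hence $h(\alpha,1)=0$.

For $\gamma=0$, we have $M(\lambda,l)=1+h(\Omega\lambda,1)$, which is the minimum of the terms with $t\ge1$ in \eqref{eq:zero}. Thus $M(0,l)=W$, and $Q_s$ is the term with $t=0$. So $(g,h)$ is a bounded solution of \eqref{eq:acoe}, and $g<1=g_D$. Sensing is not optimal for $a<n$, and it is the only optimal move for $a=n$.

\emph{Step 2: small $\gamma$.} By Lemma~\ref{le:basic}, the same two statements hold for all $l\le L_0$ when $\gamma>0$ is small. Optimal moves then sense exactly every $n$ slots of an outage. As $\gamma\to0$, we have $g_D\to1$ and $g\to1-bW$, so the parameters are admissible.

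\emph{Step 3: the fallbacks.} Start from a point $(a,0)$, where $a$ is read modulo $n$. Consider the timetables that sense every $n$ slots and have delays at most $L_0$. Let $L_1,L_2,\dots$ be the delays of the packets that fall back before $\tau$, and let $l$ be the delay of the packet delivered at $\tau$. The cost up to $\tau$ is
\[
c\cdot\#\{\text{sensings}\}+(\tau-1)+\gamma\kappa\tau+\gamma\Big[\sum_ie(L_i)+\psi(l)\Big].
\]
Only the bracket depends on the timetable. Let $U(a)$ be its minimal expectation. We have $U\ge-B$ because $e\ge0$, and $U\le B$ by taking all delays equal to $m$.

Suppose that the first packet is scheduled to fall back at delay $L$. It is delivered on the licensed channel instead with probability at most $L_0p$. So the best value under this choice is within $\varepsilon=3BL_0p$ of $e(L)+U(a+L)$. The choice $L=m$ gives $U(a)\le U(a+m)+\varepsilon$. Since $m$ generates the integers modulo $n$, it follows that $\max U-\min U\le(n-1)\varepsilon$. Every $L\ne m$ is therefore worse than $m$ by at least $e_0-(n+1)\varepsilon$. The constants $B$, $L_0$ and $e_0$ depend on neither $\beta$ nor $\gamma$, and $p\le4\beta/3$. We choose $\beta$ so small that this difference is positive.

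From the point $(0,0)$, the only timetable of optimal moves thus senses every $n$ slots and falls back every $m$ slots. Its cycle lasts $mn$ slots and has $m$ sensings and $n$ fallbacks. The optimal move is unique at each of its finitely many points, since a second one would start a second optimal timetable. By Appendix~\ref{ap:basic}, these strict inequalities and admissibility persist in a neighbourhood of the chosen parameters. So does $c<\Phi-P_p$.

\subsection{Proof of Theorem~\ref{th:farey}}\label{ap:farey}

1) All cycles lie in $[-K,\bar l]$, so $R(z)$ is finite. We identify ordered optimal rules with their maps. If $T\le T'$ pointwise, then $T^i\le T'^i$ for all $i$. Hence the slope of $T$ is at least that of $T'$.

\emph{Step 1: changing one diagonal.} Let $T\le T'$ differ only on the diagonal $j$, and let their slopes $m/n$ and $m'/n'$ be different. Put $\nu=m+n$ and $\nu'=m'+n'$. A cycle of either rule that avoided $j$ would be a cycle of both. So every cycle of either rule contains $j$.

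Number the lift of the cycle of $T$ as in \eqref{eq:shift}, with $x_0=(0,j)$. As $\nu\ge2$, the point $x_1$ is not on the diagonal $j$. Therefore
\[
x_n=Tx_0\le T'x_0\le T'x_1=Tx_1=x_{n+1}.
\]
The next $\nu'-1$ steps of the $T'$-orbit of $x_0$ start from diagonals other than $j$, so they are steps of $T$. Applying $T^{\nu'-1}$ gives
\[
x_{\nu'n}\le T'^{\nu'}x_0\le x_{\nu'n+1}.
\]
The middle term equals $\sigma^{n'}x_0=x_{n'\nu}$. Hence $mn'-m'n=n'\nu-\nu'n\in\{0,1\}$. The slopes differ, so they are Farey neighbours.

\emph{Step 2: comparable rules.} Given $T\le T'$, let $T_j$ follow $T$ on the diagonals $u<j$ and $T'$ on the diagonals $u\ge j$. This rule is optimal, and it is ordered by \eqref{eq:fiber}. We have $T_{j+1}\le T_j$, and these two rules differ on at most one diagonal. For $j>\bar l$, the rule $T_j$ has the slope of $T$, and for $j\le-K$ it has the slope of $T'$. By Step 1, these two slopes are joined by a monotone chain of Farey neighbours in $R(z)$.

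\emph{Step 3: consecutive slopes.} Let $r<r'$ be consecutive in $R(z)$, with rules $T$ and $T'$. The pointwise minimum and maximum of $T$ and $T'$ are ordered optimal rules. The minimum has slope at least $r'$, and it is comparable with $T$. So Step 2 gives a Farey neighbour $r_+>r$ of $r$ in $R(z)$. In the same way, the maximum gives a Farey neighbour $r_-<r'$ of $r'$ in $R(z)$.

If $r$ and $r'$ were not neighbours, we would have $r_-<r<r'<r_+$. A fraction strictly between two Farey neighbours has a larger denominator than both. Each of $r$ and $r'$ would then have a larger denominator than the other, which is impossible.

2) Suppose that $z_i\to z$, and that each $z_i$ has an ordered optimal rule with slope outside $R(z)$. By Appendix~\ref{ap:basic}, the bounds $K$ and $\bar l$ can be taken independent of $i$ for large $i$. Passing to a subsequence, we may assume that all these rules share a cycle. Each diagonal $u$ has finitely many possible exits, since an exit has $l\le\max\{u,\bar l\}$. Along a further subsequence, the exit of each diagonal is therefore eventually constant. The limit rule is ordered, and it is optimal at $z$ by Lemma~\ref{le:basic}. It contains the common cycle, so the slope of that cycle belongs to $R(z)$. This is a contradiction.

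3) Join two elements of $\bigcup_tR(z(t))$ by an edge when they are Farey neighbours. By 1), each $R(z(t))$ lies in one connected component of this graph. By 2), this component is locally constant in $t$. It is therefore constant on $[0,1]$.

\subsection{Proof of Proposition~\ref{pr:neg}}\label{ap:neg}

Here $\Omega\lambda=(2-\lambda)/3$ and $\Omega^2\lambda=(4+\lambda)/9$. The belief at the start of every slot but the first lies in $I=[1/3,2/3]$. Put $g=77$ and $G(\lambda)=\min\{174-18\lambda,\ 168-2\lambda\}$. Define $h$ on $I$ by
\begin{align*}
g+h(\lambda,l)&=\min\{250-168\lambda,\ G(\lambda)\}\qquad(l\ge3),\\
g+h(\lambda,2)&=\min\{244-162\lambda,\ G(\lambda)\},\\
g+h(\lambda,1)&=h(\Omega\lambda,2).
\end{align*}
Substitution gives $h(1/3,1)=0$ and $Q_3=G$ on $[0,1]$. It also gives
\[
M(0,1)=59,\qquad M(0,2)=162,\qquad M(0,l)=168\quad(l\ge3).
\]
The first two values are attained only by waiting, and the third only by falling back. Thus $Q_s(\lambda,2)=244-162\lambda$, and $Q_s(\lambda,l)=250-168\lambda$ for $l\ge3$.

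Let $\lambda\in I$, so that $\Omega\lambda\le5/9$. For $l\ge2$ we have $Q_0\ge101+79>168\ge Q_3$, so waiting is not optimal. For $l=1$ we have $Q_0\le91$, whereas $Q_s\ge82+59/3$ and $Q_3\ge162$. Hence $(g,h)$ solves \eqref{eq:acoe} on $I$. Moreover $g_D=78$, attained at $L=2$. The verification argument of Appendix~\ref{ap:exist} and the uniqueness argument of Appendix~\ref{ap:basic} do not use $\alpha\ge\beta$. So $g$ is the minimal average cost, and $h$ is the unique bounded solution.

After action $2$ has found the channel busy, the beliefs in the next four slots are $2/3$, $4/9$, $14/27$ and $40/81$. The SU waits in slot $1$. In slot $2$ it falls back, because $Q_3=166<172=Q_s$. It waits in slot $3$. In slot $4$ it senses, because $Q_s=164<174-80/9=Q_3$, and it waits if the channel is busy. In slot $5$ the state is $(2/3,3)$. The SU senses, because $Q_s=138<162=Q_3$, and it falls back if the channel is busy. This is action $2$, so the events $\mathsf{FSSF}$ repeat.

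\begin{thebibliography}{99}

\bibitem{HHE} O. Habachi, Y. Hayel and R. El-Azouzi, ``Optimal energy-delay tradeoff for opportunistic spectrum access in cognitive radio networks,'' arXiv:1610.00044, 2016.

\bibitem{ZTSC} Q. Zhao, L. Tong, A. Swami and Y. Chen, ``Decentralized cognitive MAC for opportunistic spectrum access in ad hoc networks: A POMDP framework,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 25, 2007.

\bibitem{CZS} Y. Chen, Q. Zhao and A. Swami, ``Distributed spectrum sensing and access in cognitive radio networks with energy constraint,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.

\bibitem{YBS} G. Yao, A. M. Bedewy and N. B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.

\bibitem{PBSS} J. Pan, A. M. Bedewy, Y. Sun and N. B. Shroff, ``Age-optimal scheduling over hybrid channels,'' arXiv:2012.09403, 2020.

\bibitem{DSB} M. Dutta, R. Singh and S. Bhatnagar, ``Optimal scheduling for remote state estimation over hybrid channels,'' arXiv:2607.16950, 2026.

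\bibitem{GMS} S. Guha, K. Munagala and S. Sarkar, ``Information acquisition and exploitation in multichannel wireless networks,'' arXiv:0804.1724, 2008.

\bibitem{Hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol. 10, 1985.

\bibitem{AGH} E. Altman, B. Gaujal and A. Hordijk, ``Balanced sequences and optimal routing,'' \emph{J. ACM}, vol. 47, 2000.

\bibitem{AL} S. Aubry and P. Y. Le Daeron, ``The discrete Frenkel--Kontorova model and its extensions I,'' \emph{Physica D}, vol. 8, 1983.

\bibitem{DS} C. R. Dance and T. Silander, ``Optimal policies for observing time series and related restless bandit problems,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.

\bibitem{AB} S. Anily and J. Bramel, ``Periodic scheduling with service constraints,'' \emph{Oper. Res.}, vol. 48, 2000.

\bibitem{MH} M. Morse and G. A. Hedlund, ``Symbolic dynamics II. Sturmian trajectories,'' \emph{Amer. J. Math.}, vol. 62, 1940.

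\bibitem{GLT} J.-M. Gambaudo, O. Lanford and C. Tresser, ``Dynamique symbolique des rotations,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 299, 1984.

\bibitem{Lothaire} M. Lothaire, \emph{Algebraic Combinatorics on Words}, ch. 2. Cambridge University Press, 2002.

\bibitem{Ross} S. M. Ross, ``Quality control under Markovian deterioration,'' \emph{Management Sci.}, vol. 17, 1971.

\end{thebibliography}

\end{document}
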